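\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cloj}{C_{\mathrm{Loj}}}
\newcommand{\Cdec}{C_{\mathrm{dec}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newtcolorbox{resultbox}{colback=white!95!gray,colframe=black,
  boxrule=0.5pt,sharp corners,enhanced,breakable}

\begin{document}

\title[A short error analysis for RMSprop]
{A short error analysis for the RMSprop optimizer\\
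with full control of the hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The RMSprop optimizer is an adaptive \emph{stochastic gradient descent} (SGD)
method. In practice its second moment decay parameter $\beta$ is close to $1$
and its regularization parameter $\eps$ is close to $0$, so one wants error
constants that depend on neither. Dereich and Jentzen recently obtained such an
estimate for bounded, non-degenerate stochastic gradients under a
Polyak--\L{}ojasiewicz inequality. Their bound consists of an exponentially
decaying initial error, a term proportional to the step size, and a term
proportional to $(1-\beta)^2$.

The contribution of this work is a short, self-contained proof of their theorem.
We compare the second moment process with a \emph{predictable proxy} and
dominate the reciprocal of the proxy, path by path, by a linear recursion with a
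bounded exponential moment. One estimate then covers all time steps, and no
startup times, block arguments, or integrals of Laplace transforms are needed.
The proof yields smaller explicit constants. It also shows that the theorem
holds for every $\beta\in[0,1)$ and that the step sizes need be neither monotone
nor small.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Adaptive \emph{stochastic gradient descent} (SGD) methods such as
RMSprop~\cite{TH} and Adam~\cite{KB} are widely used to train neural networks.
They rescale each coordinate of the stochastic gradient using a moving average
of its squares. This causes two difficulties in an error analysis:
\begin{itemize}
\item the scaling factor depends on the stochastic gradient that it multiplies,
so the update is biased, and
\item the moving average can be very small, so the deterministic bounds on the
update deteriorate as the regularization parameter $\eps$ tends to $0$ and the
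second moment decay parameter $\beta$ tends to $1$.
\end{itemize}
Dereich and Jentzen \cite[Theorem~1.1]{DJ} overcame both difficulties and proved
an error estimate for RMSprop whose constants are uniform in $\beta$ and $\eps$.
In this work we derive their estimate from two elementary lemmas and the
standard descent argument for SGD.

\subsection{The RMSprop method}

We use the setting of \cite{DJ}. Fix $d\in\N=\{1,2,\dots\}$. An
\emph{innovation} $(X,U)$ consists of a random variable $U$ with values in a
measurable space $\mathcal U$ and a product measurable map
$X\colon\R^d\times\mathcal U\to\R^d$. We write $f_X(\theta)=\E[X(\theta,U)]$
whenever this mean exists. Take independent copies $U_1,U_2,\dots$ of $U$ and
put $\cF_n=\sigma(U_1,\dots,U_n)$, with $\cF_0$ trivial.

Given $\beta\in[0,1)$, $\eps\ge0$, positive step sizes $(\gamma_n)_{n\in\N}$,
and $\theta_0\in\R^d$, the RMSprop process is defined by $v_0=0$ and, for
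$n\in\N$,
\begin{equation}\label{eq:rmsprop}
\begin{gathered}
  X_n=X(\theta_{n-1},U_n),\qquad
  b_n=\frac{1-\beta}{1-\beta^n}
     =\frac1{1+\beta+\dots+\beta^{n-1}},\\
  v_n=(1-b_n)v_{n-1}+b_nX_n^2=b_n\sum_{k=1}^n\beta^{n-k}X_k^2,\qquad
  \theta_n=\theta_{n-1}+\gamma_n\frac{X_n}{\eps+\sqrt{v_n}}.
\end{gathered}
\end{equation}
Powers, roots, and quotients of vectors are taken coordinatewise, with $0/0=0$
and $0^0=1$. The Euclidean norm is denoted by $|\cdot|$.

As in \cite[Definition~4.1]{DJ}, the innovation is called \emph{$(c,q)$-regular}
on $V\subseteq\R^d$ if
\begin{equation}\label{eq:regular}
  \E\bigl[e^{-\lambda X^{(i)}(\theta,U)^2}\bigr]\le e^{-\min\{c\lambda,q\}}
  \qquad\text{for all }\theta\in V,\ i\in\{1,\dots,d\},\ \lambda\ge0.
\end{equation}

\subsection{Main result: Error analysis for RMSprop for all decay parameters}

The following statement contains \cite[Theorem~1.1]{DJ}. Its proof is completed
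in Section~\ref{sec:combine}.

\begin{resultbox}
\begin{theorem}[Error analysis for RMSprop]\label{thm:main}
Let $c,q,C_X,L_f,\Cloj,\Cdec,\Gamma\in(0,\infty)$ and define
\begin{equation}\label{eq:constants}
\begin{gathered}
  \eta=\frac1{2\Cloj(C_X+1)},\qquad
  M=\frac{C_X^2}{c}+\frac2q,\qquad
  T=\Gamma+\frac2\eta,\\
  C_0=d\,\Cdec\bigl[(C_X+1)M^3+\tfrac12L_fMT\bigr],\qquad
  C_1=d\,(C_X+1)M^3T.
\end{gathered}
\end{equation}
Suppose that $(X,U)$ is $(c,q)$-regular on a measurable set $V\subseteq\R^d$,
that $F\colon\R^d\to[0,\infty)$ has an $L_f$-Lipschitz continuous gradient, and
that for all $\theta\in V$, $i\in\{1,\dots,d\}$
\begin{equation}\label{eq:assumptions}
  \|X^{(i)}(\theta,U)\|_{L^\infty}\le C_X,\qquad
  f_X(\theta)=-\nabla F(\theta),\qquad
  F(\theta)\le\Cloj|f_X(\theta)|^2.
\end{equation}
Suppose that the step sizes satisfy, for all integers $2\le j\le n$,
\begin{equation}\label{eq:steps}
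  \gamma_j\le\Gamma\qquad\text{and}\qquad
  \gamma_j\le\Cdec\gamma_n
  \exp\Bigl(\frac\eta2\sum_{k=j+1}^n\gamma_k\Bigr).
\end{equation}
Let $\beta\in[0,1)$, $\eps\in[0,1]$, $\theta_0\in\R^d$, and let
$\tau=\inf\{n\in\N_0\colon\theta_n\notin V\}$ be the exit time of the process
\eqref{eq:rmsprop}. Then, for all $n\in\N$,
\begin{equation}\label{eq:main}
  \E\bigl[F(\theta_n)\1_{\{\tau\ge n\}}\bigr]
  \le e^{-\eta\sum_{k=2}^n\gamma_k}
  \Bigl[\sqrt{F(\theta_0)}+\gamma_1\sqrt{L_fd/2}\Bigr]^2
  +C_0\gamma_n+C_1(1-\beta)^2.
\end{equation}
\end{theorem}
\end{resultbox}

In \cite[Theorem~1.1]{DJ} the step sizes are bounded by $\Cloj(C_X+\eps)$, so
that theorem follows on taking $\Gamma=\Cloj(C_X+1)$. Its further hypotheses,
namely that $(\gamma_n)_{n\in\N}$ decreases, that $\beta\ge1/2$, and that
$q+3\ln\beta\ge\rho$ for a fixed $\rho>0$, are not needed.
Remark~\ref{rem:constants} shows that our proof also recovers the explicit
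constants of \cite{DJ}.

\subsection{Example: RMSprop for least squares}

Since $\beta$ and $\Gamma$ are unrestricted, Theorem~\ref{thm:main} applies to
linear least squares without a separate argument for small $\beta$.

\begin{resultbox}
\begin{cor}[RMSprop for linear least squares]\label{cor:ls}
Let $m\in\N$, $A\in\R^{m\times d}$, let $V\subseteq\R^d$ be a closed ball, and
let $U$ be a bounded $\R^m$-valued random variable such that no coordinate of
$A^{\mathsf T}U$ is almost surely constant. Put $L_f=2\|A^{\mathsf T}A\|$,
\[
  X(\theta,u)=2A^{\mathsf T}(u-A\theta),\qquad
  F(\theta)=\E\bigl[|A\theta-U|^2\bigr]
  -\inf_{\vartheta\in\R^d}\E\bigl[|A\vartheta-U|^2\bigr].
\]
Then there is an $\eta>0$ with the following property. For all $\Gamma,\Cdec>0$
there are $C_0,C_1<\infty$ such that \eqref{eq:main} holds for all
$\beta\in[0,1)$, $\eps\in[0,1]$, $\theta_0\in\R^d$, $n\in\N$, and all step sizes
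satisfying \eqref{eq:steps}.
\end{cor}
\end{resultbox}

Taking for $U$ the mean of a minibatch gives \cite[Theorem~1.2]{DJ}. There $U$
has a Lebesgue density and $A$ has no zero column, so no coordinate of
$A^{\mathsf T}U$ is almost surely constant.

\subsection{Short literature review and key novelty of this work}

A broad survey of results on RMSprop and Adam is given in
\cite[Subsection~1.4]{DJ}. We list the works whose ideas are used here.
\begin{itemize}
\item The estimate \eqref{eq:main} and the condition \eqref{eq:regular} are due
to Dereich and Jentzen \cite{DJ}. We follow them in the treatment of the first
step and in the way \eqref{eq:steps} is used to sum the final recursion. The
exponential moment bound \eqref{eq:exp} below is a standard Chernoff-type
estimate. It is the special case of \cite[Proposition~4.2]{DJ} at the Laplace
parameter used in \cite[Lemma~6.1]{DJ}, and we prove it directly.
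\item Comparing an adaptive step size with a predictable one is a well-known
device; see Ward, Wu, and Bottou \cite{WWB} for AdaGrad-Norm and D\'efossez,
Bottou, Bach, and Usunier \cite{DBBU} for Adam. Wang, Fu, Zhang, Zheng, and Chen
\cite{WFZZC} replace the newest squared gradient by a constant and note that
this keeps the proxy away from zero. Hong and Lin \cite{HL} replace it by an
upper bound. Our proxy is of this last kind.
\item For the descent argument under a Polyak--\L{}ojasiewicz inequality we
refer to Polyak \cite{P} and to Karimi, Nutini, and Schmidt \cite{KNS}.
\end{itemize}

The only earlier proof of \eqref{eq:main} known to us is the one in
\cite[Sections~2--7]{DJ}. It rests on inverse moments of $v_n^{(i)}$. These can
be infinite, because \eqref{eq:regular} allows $v_n^{(i)}$ to vanish with
positive probability. Each coordinate is therefore given a random startup time.
After that time the inverse moments are bounded by integrating a Laplace
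transform over geometric slices, which is where $q+3\ln\beta\ge\rho$ is needed.
The startup time itself is controlled by an induction over blocks, and the
descent inequality is split according to which coordinates have started.

The {\bf key novelty} of this work is a pathwise inequality that replaces this
construction. In each coordinate, the proxy
$\bar v_n=(1-b_n)v_{n-1}+b_nC_X^2$ satisfies on $\{\tau\ge n\}$
\begin{equation}\label{eq:key}
  \frac{C_X^2}{\bar v_n}\le\frac{C_X^2}{c}+\max\{S_n,0\},
  \qquad\text{where}\quad S_0=0,\quad S_n=\beta S_{n-1}+1-\frac{X_n^2}{c}.
\end{equation}
The proof of \eqref{eq:key} takes one line, and so does the induction showing
that $\E[\1_{\{\tau\ge n\}}e^{qS_n}]\le1$. Hence the proxy has uniformly bounded
inverse moments from the first step on. The quotient $C_X^2/\bar v_n$ controls
both the size and the bias of the update, so inverse moments of $v_n$ itself are
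never required.

\subsection{Overview and structure of this work}

The proof of Theorem~\ref{thm:main} takes up
Sections~\ref{sec:onestep}--\ref{sec:combine} and invokes no result from the
works cited above.
\begin{itemize}
\item In Section~\ref{sec:onestep} we estimate one RMSprop step in terms of
$C_X^2/\bar v_n$.
\item In Section~\ref{sec:inverse} we prove \eqref{eq:key} and bound the third
moment of this quotient.
\item In Section~\ref{sec:combine} we sum the resulting recursion and compare
our constants with those of \cite{DJ}.
\item In Section~\ref{sec:example} we deduce Corollary~\ref{cor:ls}.
\end{itemize}

\subsection{Use of large language models}

This article, including its proofs, was written by a large language model.

\section{The one-step estimate}\label{sec:onestep}

In this section we compare the RMSprop update with an update whose scaling
factor is predictable, and we insert the comparison into the descent inequality.
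The assumptions of Theorem~\ref{thm:main} are in force throughout
Sections~\ref{sec:onestep}--\ref{sec:combine}, and relations between random
variables hold almost surely.

Put $K=C_X+1$ and define coordinatewise, for $n\in\N$,
\begin{equation}\label{eq:notation}
  Y_n=\frac{X_n}{\eps+\sqrt{v_n}},\qquad
  \bar v_n=(1-b_n)v_{n-1}+b_nC_X^2,\qquad
  H_n=\frac1{\eps+\sqrt{\bar v_n}},\qquad
  R_n=\frac{C_X^2}{\bar v_n}.
\end{equation}
The vectors $\bar v_n,H_n,R_n$ and the event
$\{\tau\ge n\}=\{\theta_0,\dots,\theta_{n-1}\in V\}$ are
$\cF_{n-1}$-measurable. Since $U_n$ is independent of $\cF_{n-1}$, on this event
the assumptions \eqref{eq:regular} and \eqref{eq:assumptions} apply to the
conditional law of $X_n$ given $\cF_{n-1}$. In particular, on $\{\tau\ge n\}$ we
have $|X_k^{(i)}|\le C_X$ and hence $v_k^{(i)}\le C_X^2$ for all $k\le n$ and
all $i$. Consequently,
\begin{equation}\label{eq:sandwich}
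  b_nC_X^2\le\bar v_n^{(i)}\le C_X^2
  \qquad\text{and}\qquad
  0\le\bar v_n^{(i)}-v_n^{(i)}\le b_nC_X^2
  \qquad\text{on }\{\tau\ge n\}.
\end{equation}

\begin{lemma}[Size and bias of the update]\label{le:update}
For all $n\in\N$, $i\in\{1,\dots,d\}$ one has on $\{\tau\ge n\}$
\begin{equation}\label{eq:update}
  (Y_n^{(i)})^2\le R_n^{(i)}
  \qquad\text{and}\qquad
  \bigl|Y_n^{(i)}-H_n^{(i)}X_n^{(i)}\bigr|\le b_n(R_n^{(i)})^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the superscript $(i)$. If $X_n=0$, both left-hand sides vanish.
Otherwise $v_n>0$, and
\[
  X_n^2\bar v_n=(1-b_n)v_{n-1}X_n^2+b_nC_X^2X_n^2\le C_X^2v_n
\]
gives $Y_n^2\le X_n^2/v_n\le R_n$. Together with \eqref{eq:sandwich} this yields
\[
  |Y_n-H_nX_n|
  =|Y_n|\,\frac{\sqrt{\bar v_n}-\sqrt{v_n}}{\eps+\sqrt{\bar v_n}}
  \le|Y_n|\,\frac{\bar v_n-v_n}{\bar v_n}
  \le R_n^{1/2}\,b_nR_n.\qedhere
\]
\end{proof}

Recall that the Lipschitz continuity of $\nabla F$ implies, for all
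$x,h\in\R^d$,
\begin{equation}\label{eq:smooth}
  F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac12L_f|h|^2.
\end{equation}

\begin{prop}\label{prop:onestep}
For all $n\in\N$ one has on $\{\tau\ge n\}$
\begin{equation}\label{eq:onestep}
  \E[F(\theta_n)\mid\cF_{n-1}]
  \le(1-\eta\gamma_n)F(\theta_{n-1})
  +\frac{Kb_n^2\gamma_n}2\sum_{i=1}^d(R_n^{(i)})^3
  +\frac{L_f\gamma_n^2}2\sum_{i=1}^dR_n^{(i)}.
\end{equation}
\end{prop}

\begin{proof}
We work on $\{\tau\ge n\}$. There $(Y_k^{(i)})^2\le R_k^{(i)}\le1/b_k$ for
$k\le n$, so all random variables below are bounded. Put
$g=-\nabla F(\theta_{n-1})=\E[X_n\mid\cF_{n-1}]$. By \eqref{eq:smooth} and the
first bound in \eqref{eq:update},
\begin{equation}\label{eq:taylor}
  F(\theta_n)\le F(\theta_{n-1})-\gamma_n\langle g,Y_n\rangle
  +\frac{L_f\gamma_n^2}2\sum_{i=1}^dR_n^{(i)}.
\end{equation}
The factor $H_n^{(i)}$ is $\cF_{n-1}$-measurable, and $H_n^{(i)}\ge1/K$ by
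\eqref{eq:sandwich} and $\eps\le1$. The second bound in \eqref{eq:update} and
the inequality $xy\le x^2/(2K)+Ky^2/2$ therefore give
\[
  \E\bigl[g^{(i)}Y_n^{(i)}\bigm|\cF_{n-1}\bigr]
  \ge H_n^{(i)}(g^{(i)})^2-|g^{(i)}|\,b_n(R_n^{(i)})^{3/2}
  \ge\frac{(g^{(i)})^2}{2K}-\frac{Kb_n^2}2(R_n^{(i)})^3.
\]
Sum over $i$ and note that $|g|^2/(2K)\ge\eta F(\theta_{n-1})$ by
\eqref{eq:assumptions}. Taking conditional expectations in \eqref{eq:taylor} now
proves \eqref{eq:onestep}.
\end{proof}

\section{Inverse moment estimate for the predictable proxy}\label{sec:inverse}

In this section we bound the moments of $R_n^{(i)}$ that occur in
\eqref{eq:onestep}. This is the only part of the proof that uses the regularity
of the innovation.

\begin{lemma}[Inverse moment estimate]\label{le:inverse}
For all $n\in\N$, $i\in\{1,\dots,d\}$ one has
$\|\1_{\{\tau\ge n\}}R_n^{(i)}\|_{L^3}\le M$.
\end{lemma}

\begin{proof}
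We omit the superscript $(i)$ and write $x^+=\max\{x,0\}$. Define $S_0=0$ and
$S_n=\beta S_{n-1}+1-X_n^2/c$. By \eqref{eq:rmsprop} we have
$b_nS_n=b_n\sum_{k=1}^n\beta^{n-k}(1-X_k^2/c)=1-v_n/c$. On $\{\tau\ge n\}$,
\eqref{eq:sandwich} gives $\bar v_n\ge v_n$ and $0<b_nR_n\le1$, and so
\begin{equation}\label{eq:pathwise}
  R_n-\frac{C_X^2}c
  =R_n\Bigl(1-\frac{\bar v_n}c\Bigr)
  \le R_n\Bigl(1-\frac{v_n}c\Bigr)
  =b_nR_nS_n\le S_n^+.
\end{equation}
Next we show by induction that, for all $n\in\N_0$,
\begin{equation}\label{eq:exp}
  \E\bigl[\1_{\{\tau\ge n\}}e^{qS_n}\bigr]\le1.
\end{equation}
This is clear for $n=0$. For $n\ge1$, condition \eqref{eq:regular} with
$\lambda=q/c$ says that $\E[e^{q(1-X_n^2/c)}\mid\cF_{n-1}]\le1$ on
$\{\tau\ge n\}$. The convexity of the exponential function and the induction
hypothesis then give
\[
  \E\bigl[\1_{\{\tau\ge n\}}e^{qS_n}\bigr]
  \le\E\bigl[\1_{\{\tau\ge n\}}e^{\beta qS_{n-1}}\bigr]
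  \le\beta\,\E\bigl[\1_{\{\tau\ge n-1\}}e^{qS_{n-1}}\bigr]+1-\beta\le1.
\]
Since $(x^+)^3\le6e^x$ for all $x\in\R$, \eqref{eq:exp} implies
$\|\1_{\{\tau\ge n\}}S_n^+\|_{L^3}\le6^{1/3}/q\le2/q$. The claim follows from
\eqref{eq:pathwise} and the triangle inequality in $L^3$.
\end{proof}

\section{Combining the estimates}\label{sec:combine}

In this section we turn Proposition~\ref{prop:onestep} and
Lemma~\ref{le:inverse} into a scalar recursion and sum it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varphi_n=\E[F(\theta_n)\1_{\{\tau\ge n\}}]$, $a_1=dKM^3$, and
$a_2=dL_fM/2$. With this notation,
\begin{equation}\label{eq:C0C1}
  C_0=\Cdec(a_1+a_2T)\qquad\text{and}\qquad C_1=a_1T.
\end{equation}

\emph{Step 1. The first iterate.}
Choosing $h=-\nabla F(x)/L_f$ in \eqref{eq:smooth} and using $F\ge0$ shows that
$|\nabla F|^2\le2L_fF$. Since $v_1=X_1^2$, we have
$|\theta_1-\theta_0|\le\gamma_1\sqrt d$. Hence \eqref{eq:smooth} gives
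\begin{equation}\label{eq:first}
  \varphi_1\le F(\theta_0)+\gamma_1\sqrt{2L_fdF(\theta_0)}
  +\tfrac12L_fd\gamma_1^2
  =\Bigl[\sqrt{F(\theta_0)}+\gamma_1\sqrt{L_fd/2}\Bigr]^2.
\end{equation}

\emph{Step 2. The recursion.}
We have $b_n-(1-\beta)=\beta^n/(1+\beta+\dots+\beta^{n-1})\le1/n$, and thus
$b_n^2/2\le(1-\beta)^2+n^{-2}$. In \eqref{eq:onestep} we bound $1-\eta\gamma_n$
by $e^{-\eta\gamma_n}$ and integrate over
$\{\tau\ge n\}\subseteq\{\tau\ge n-1\}$. By Lemma~\ref{le:inverse}, the
integrals of $(R_n^{(i)})^3$ and $R_n^{(i)}$ are at most $M^3$ and $M$,
respectively. As $F\ge0$, we obtain for $n\ge2$
\begin{equation}\label{eq:recursion}
  \varphi_n\le e^{-\eta\gamma_n}\varphi_{n-1}
  +\gamma_n\bigl[a_1(1-\beta)^2+a_1n^{-2}+a_2\gamma_n\bigr].
\end{equation}

\emph{Step 3. Summation.}
Fix $n\in\N$ and put $w_j=\exp(-\frac\eta2\sum_{k=j+1}^n\gamma_k)\in(0,1]$ for
$1\le j\le n$. Let $2\le j\le n$. By \eqref{eq:steps} we have
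$w_j\gamma_j\le\Cdec\gamma_n$. The inequality $x\le(1+x)(1-e^{-x})$ at
$x=\eta\gamma_j/2$ gives
$w_j\gamma_j\le(2/\eta+\gamma_j)(w_j-w_{j-1})\le T(w_j-w_{j-1})$, so that
$\sum_{j=2}^nw_j\gamma_j\le T$. Iterating \eqref{eq:recursion} and using these
two bounds and $\sum_{j\ge2}j^{-2}\le1$, we find
\begin{align*}
  \varphi_n
  &\le w_1^2\varphi_1
  +a_1(1-\beta)^2\sum_{j=2}^nw_j^2\gamma_j
  +a_1\sum_{j=2}^n\frac{w_j^2\gamma_j}{j^2}
  +a_2\sum_{j=2}^n(w_j\gamma_j)^2\\
  &\le w_1^2\varphi_1+a_1T(1-\beta)^2+a_1\Cdec\gamma_n+a_2T\Cdec\gamma_n.
\end{align*}
In view of \eqref{eq:C0C1} and \eqref{eq:first}, this proves \eqref{eq:main}.
\end{proof}

\begin{rem}[Comparison of the explicit error constants]\label{rem:constants}
Assume the hypotheses of \cite[Theorem~1.1]{DJ}. Then $0<\rho\le q$, and we may
take $\Gamma=1/(2\eta)$, so that $T=5/(2\eta)$. Put
$D=\sum_{r\ge0}(r+1)^3e^{-\rho r}$. We claim that \eqref{eq:main} also holds
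with
\begin{equation}\label{eq:comparison}
  C_0=2^6\,\Cdec\,dL_fC_X^6c^{-3}\eta^{-1}D
  \qquad\text{and}\qquad
  C_1=2^7\,dL_fC_X^6c^{-3}\eta^{-2}D.
\end{equation}
The constants in \cite[Remark~7.2]{DJ} exceed these expressions even when $2^6$
and $2^7$ are replaced by $2^{12}$.

To prove the claim we may assume $V\ne\emptyset$. Then \eqref{eq:regular} and
\eqref{eq:assumptions} give $e^{-qC_X^2/c}\le e^{-q}$, that is, $c\le C_X^2$.
Also,
$D\ge\sum_{r\ge0}\binom{r+2}2e^{-\rho r}=(1-e^{-\rho})^{-3}\ge\max\{1,1/q\}^3$.
Therefore
\[
  1\le M\le M^3\le C_X^6c^{-3}(1+2/q)^3\le27\,C_X^6c^{-3}D.
\]
If $2L_f\Cloj\ge1$, then $K\le L_f/\eta$. If $2L_f\Cloj<1$, then
$F\le\Cloj|\nabla F|^2\le2L_f\Cloj F$ on $V$ forces $F$ and $\nabla F$ to vanish
there, and \eqref{eq:taylor} gives \eqref{eq:onestep} without the term
containing $K$. In both cases \eqref{eq:recursion} holds with $dL_fM^3/\eta$ in
place of $a_1$. Step~3 then yields \eqref{eq:comparison}, because
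$27\cdot\frac94\le2^6$ and $27\cdot\frac52\le2^7$.
\end{rem}

\section{Regularity in the least squares example}\label{sec:example}

In this section we check the hypotheses of Theorem~\ref{thm:main} for linear
least squares. Regularity follows from a compactness argument.

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
\emph{Regularity.}
For each $i$, the function $\theta\mapsto\E[\exp(-X^{(i)}(\theta,U)^2)]$ is
continuous by dominated convergence. It is strictly less than $1$, since
$X^{(i)}(\theta,U)$ is not almost surely zero. As $V$ is compact, there is a
$q>0$ such that all $d$ functions are at most $e^{-q}$ on $V$. Jensen's
inequality for $\lambda\le1$ and monotonicity for $\lambda\ge1$ give
\eqref{eq:regular} with $c=q$.

\emph{The remaining hypotheses.}
A bound $C_X$ exists because $U$ and $V$ are bounded. Choose $\theta_*$ such
that $A\theta_*$ is the orthogonal projection of $\E[U]$ onto the range of $A$.
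Then $F(\theta)=|A(\theta-\theta_*)|^2$ and
$\nabla F(\theta)=2A^{\mathsf T}A(\theta-\theta_*)=-f_X(\theta)$. Thus
$\nabla F$ is $L_f$-Lipschitz continuous, and \eqref{eq:assumptions} holds with
$\Cloj=1/(4\mu)$, where $\mu$ is the smallest positive eigenvalue of
$A^{\mathsf T}A\ne0$. Theorem~\ref{thm:main} now applies, and the rate $\eta$ in
\eqref{eq:constants} depends on neither $\Gamma$ nor $\Cdec$.
\end{proof}

\end{document}
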